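\documentclass[onecolumn,12pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{The Price of Bargaining on the Gaussian Interference Channel: Sharp Bounds for Two Users and for Four or More}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selfish users of a Gaussian interference channel may bargain for rates, treating interference as noise if they fail to agree. We ask how much of the available benefit such bargaining can waste. For two users and any Han-Kobayashi power split under which both can gain, the Nash bargaining solution (NBS) attains at least $4/5$ of the largest sum rate of the region and at least $3/4$ of the largest total gain over disagreement. Both constants are sharp. Sharp constants are also found for alternating offers, in regular problems with equal breakdown probabilities. No such guarantee survives with $K\ge4$ users. We construct single-antenna channels on which, at high signal-to-noise ratio, the NBS over the true capacity region realizes a fraction of the largest individually rational total gain that is arbitrarily close to $1/K$, the worst value possible for any convex problem. The same channels show that, already for four users, generalized degrees of freedom regions have facets with arbitrarily large coefficient ratios. For three users we only locate the worst fraction between $1/3$ and $2/3$.
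\end{abstract}

\section{Introduction}

Users of an interference channel (IC) can often do much better than treating interference as noise, provided that they coordinate their codebooks and rates. For two users, a Han-Kobayashi (H-K) scheme \cite{HK} with a fixed power split comes within a constant of the Gaussian capacity region \cite{ETW}. Selfish users must still agree on a point of that region, and the point they choose need not be good for the network as a whole.

Leshem and Zehavi \cite{LZ} applied the Nash bargaining solution (NBS) \cite{Nash} to time and frequency division. Liu and Erkip \cite{LE} let two users bargain over the H-K region itself. They gave conditions under which both users gain, characterized the NBS and the equilibrium of an alternating-offer bargaining game (AOBG), and treated the generalized degrees of freedom (g.d.o.f.). They compared these outcomes with disagreement and with time division, but did not bound their distance from the best sum rate. In a noncooperative model, Berry and Tse \cite{BT} showed that the two-user linear deterministic IC always has a sum-rate optimal Nash equilibrium. In that model, then, giving each user at least its uncoordinated rate costs nothing.

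The loss caused by the Nash rule on general convex sets was studied by Bertsimas, Farias and Trichakis \cite{BFT} as the price of fairness. With $K$ players and no further assumptions, the NBS is only guaranteed a fraction $1/K$ of the largest total gain. The bad sets are steep: one player must give up many units for another to gain one. Whether capacity regions can be that steep at high signal-to-noise ratio (SNR) is an information theoretic question.

In this paper we answer it for two users and for every $K\ge4$. For two users, we show that the NBS of \cite{LE} attains $4/5$ of the largest H-K sum rate and $3/4$ of the largest total gain, at every SNR, whenever both users have an incentive to cooperate. One family of channels shows that neither constant can be raised, even by bargaining over the whole capacity region. We also find the sharp constants for the AOBG in the regular case with equal breakdown probabilities.

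Our main result is that for $K\ge4$ the worst fraction of the total gain at high SNR is exactly $1/K$. It rests on a family of four-user channels with a tight bound on
\[
m(R_1+R_2+R_3)+R_4,
\]
where $m$ is any integer larger than one. It follows that no polytope with a fixed coefficient matrix, such as the two-user region used in \cite{LE}, approximates all four-user capacity regions to within $o(\log\mathrm{SNR})$.

The construction borrows two ideas. Aligning interference on signal levels is due to \cite{BPT,CJS}. Following a chain of alignments around three receivers comes from the work of Wang, Gou and Jafar \cite{WGJ} on multiple antennas; our chain runs through the levels of scalar signals. Weighted bounds whose coefficients grow with the number of users appear in \cite{Chen}. To our knowledge, unbounded coefficient ratios with a fixed number of single-antenna users are new, as are the efficiency bounds above.

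Section II gives the model and the results we quote. Section III treats two users, Section IV treats larger networks, and Section V concludes. We use the following notation.
\begin{itemize}
\item Vectors are bold, vector inequalities are componentwise, and $\mathbf e_i$ is the $i$th unit vector.
\item Logarithms are to base two, and $C(x)=\frac12\log(1+x)$.
\item $[u:v]$ is the set of integers from $u$ to $v$.
\end{itemize}

\section{System Model and Preliminaries}
\subsection{Channel Model}
The real $K$-user Gaussian IC is
\begin{equation}
Y_i=\sum_{j=1}^K h_{ij}X_j+Z_i,\qquad i\in[1:K],
\end{equation}
where the noises are i.i.d.\ standard Gaussian and each codeword of user $j$ has average power at most $P_j$. Messages are independent, and receiver $i$ wants only that of user $i$. The capacity region $\mathcal C$ is compact and convex. Without coordination, the users send full-power Gaussian signals and treat interference as noise, which gives
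\begin{equation}
R_i^0=C\left(\frac{h_{ii}^2P_i}{1+\sum_{j\ne i}h_{ij}^2P_j}\right).
\end{equation}
For $K=2$ we use the standard form $h_{11}=h_{22}=1$, $h_{12}=\sqrt a$, $h_{21}=\sqrt b$.

\subsection{The Han-Kobayashi Rate Region}
Let $K=2$, and let $X_i$ be the sum of independent Gaussian common and private parts with total power $P_i$. Call the common parts $U_1,U_2$, and give the private parts powers $\alpha P_1$ and $\beta P_2$. For $\{i,j\}=\{1,2\}$ put
\begin{align*}
A_i&=I(X_i,U_j;Y_i),& B_i&=I(X_i;Y_i|U_1,U_2),\\
E_i&=I(X_i,U_j;Y_i|U_i),& \phi_i&=I(X_i;Y_i|U_j).
\end{align*}
The region $\mathcal F$ of \cite{LE}, in the form given by \cite{CMGE}, consists of the pairs $\mathbf R\ge\mathbf 0$ with $R_1\le\phi_1$, $R_2\le\phi_2$ and
\begin{align}
R_1+R_2&\le\phi_3=\min\{A_1+B_2,\ A_2+B_1,\ E_1+E_2\},\\
2R_1+R_2&\le\phi_4=A_1+B_1+E_2,\\
R_1+2R_2&\le\phi_5=A_2+B_2+E_1.
\end{align}
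The \emph{standard split} has $\beta=0$ if $a\ge1$ and $\beta=\min\{1,1/(aP_2)\}$ otherwise, with $\alpha$ defined likewise from $b$ and $P_1$.

\begin{theorem}[\cite{ETW}]\label{thm:etw}
With the standard split, $\mathcal F\subseteq\mathcal C$, and the Hausdorff distance between the two regions is at most an absolute constant.
\end{theorem}

\subsection{Bargaining Solutions and Their Efficiency}
A bargaining problem consists of a compact convex set $\mathcal G\subset\mathbb R^K$ and a disagreement point $\mathbf R^0\in\mathcal G$. The \emph{gain} of $\mathbf R\in\mathcal G$ is $\mathbf g=\mathbf R-\mathbf R^0$. The point is \emph{individually rational} if $\mathbf g\ge\mathbf 0$, and the problem is \emph{essential} if some point has $\mathbf g>\mathbf 0$. The NBS $\mathbf R^*$ of an essential problem is the unique individually rational maximizer of $\prod_i g_i$. We measure its efficiency by
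\begin{equation}
\eta(\mathcal G,\mathbf R^0)=\frac{\sum_i g_i^*}{\max\{\sum_i g_i:\ \mathbf R\in\mathcal G,\ \mathbf g\ge\mathbf 0\}}.
\end{equation}
First-order optimality gives $\sum_i g_i/g_i^*\le K$ throughout $\mathcal G$. Every individually rational point therefore has $g_i\le Kg_i^*$, which yields the well-known bound
\begin{equation}\label{eq:trivial}
\eta\ge 1/K.
\end{equation}

The NBS and $\eta$ are continuous at every essential problem, with Hausdorff convergence for the sets. Indeed, points with $\mathbf g>\mathbf 0$ are dense among the individually rational points of the limit problem, and each is a limit of such points of the approximating problems. Hence the maximal product and the maximal total gain converge, and by uniqueness so does the NBS.

A \emph{g.d.o.f.\ problem} is a limit $(\mathcal D,\mathbf d^0)$ of $(\mathcal C/L,\mathbf R^0/L)$ along a sequence of $K$-user channels and scales $L\to\infty$. We use one scale for all users, so that sums are meaningful. Let $\eta_K$ be the infimum of $\eta$ over all essential $K$-user g.d.o.f.\ problems.

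In the AOBG \cite{BRW,LE}, two users make offers in turn, starting with user 1. We assume that every rejection leads to disagreement with the same probability $p\in(0,1)$. An essential problem is \emph{regular} if the individually rational part of its upper right boundary contains no horizontal or vertical segment.

\begin{theorem}[{\cite[Theorem 2 and Proposition 7]{LE}}]\label{thm:aobg}
If $(\mathcal F,\mathbf R^0)$ is regular, the AOBG has a unique subgame perfect outcome. The equilibrium offers $\bar{\mathbf R}$ of user 1 and $\tilde{\mathbf R}$ of user 2 are individually rational and Pareto optimal, their gains satisfy
\begin{equation}\label{eq:aobg}
\tilde g_1=(1-p)\bar g_1,\qquad \bar g_2=(1-p)\tilde g_2,
\end{equation}
and the outcome is $\bar{\mathbf R}$.
\end{theorem}

\section{Two-User Gaussian IC}
Fix any channel and any power split. Let $\Sigma$ be the largest sum rate in $\mathcal F$, and call $\Delta=\Sigma-R_1-R_2$ the \emph{loss} at $\mathbf R$.

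The Pareto frontier of $\mathcal F$ has at most three edges, with slopes $-\frac12$, $-1$ and $-2$. A Pareto optimal point with positive loss lies on the first or the last. By exchanging the users, it suffices to study the \emph{steep edge}, on which $2R_1+R_2=\phi_4$. Its left endpoint has zero loss. For $\mathbf R$ on the edge, this endpoint is therefore $(R_1-\Delta,R_2+2\Delta)$. The next result relates the loss to the disagreement point.

\begin{proposition}\label{prop:loss}
At every point of the steep edge,
\begin{equation}\label{eq:loss}
\Delta\le g_1\qquad\text{and}\qquad \Delta+(\phi_1-R_1)\le R_2^0.
\end{equation}
\end{proposition}
\begin{IEEEproof}
On this edge $\Delta\le\phi_3-R_1-R_2=R_1-(\phi_4-\phi_3)$. We have $R_i^0=I(X_i;Y_i)$, and the chain rule gives $A_i-E_i=I(U_i;Y_i)$. Since $U_2$ is independent of $(U_1,X_1)$, we also have $B_1\ge I(X_1;Y_1|U_1)$. The bound $\phi_3\le E_1+E_2$ now gives
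\[
\phi_4-\phi_3\ge A_1-E_1+B_1\ge I(U_1;Y_1)+I(X_1;Y_1|U_1)=R_1^0,
\]
which proves the first claim. The bound $\phi_3\le A_2+B_1$ gives
\[
\phi_4-\phi_3\ge A_1-I(U_2;Y_2)\ge\phi_1-R_2^0,
\]
which proves the second.
\end{IEEEproof}

\subsection{Efficiency of the NBS}
\begin{proposition}\label{prop:nbs}
If $(\mathcal F,\mathbf R^0)$ is essential, its NBS satisfies
\begin{equation}
g_1^*+g_2^*\ge\tfrac34(\Sigma-R_1^0-R_2^0),\qquad R_1^*+R_2^*\ge\tfrac45\Sigma.
\end{equation}
\end{proposition}
\begin{IEEEproof}
We may assume that $\mathbf R^*$ is on the steep edge and has loss $\Delta>0$. The direction $(-1,2)$ is then feasible. It cannot increase the Nash product, so $g_2^*\ge2g_1^*$. By \eqref{eq:loss}, $g_1^*+g_2^*\ge3\Delta$ and $R_2^0\ge\Delta$. Hence $R_1^*+R_2^*\ge4\Delta$, and both claims follow.
\end{IEEEproof}

With the standard split, Theorem~\ref{thm:etw} shows that this NBS attains $4/5$ of the sum capacity, less an absolute constant.

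\subsection{Efficiency of the AOBG}
\begin{proposition}\label{prop:aobg}
If $(\mathcal F,\mathbf R^0)$ is regular, both equilibrium offers satisfy
\begin{equation}
g_1+g_2\ge\frac{3-2p}{4-2p}(\Sigma-R_1^0-R_2^0),\qquad R_1+R_2\ge\frac{5-3p}{6-3p}\,\Sigma.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Put $\delta=1-p$. The statement is symmetric in the users, so let $\mathbf R$ be an offer on the steep edge with loss $\Delta>0$. We first show that $g_2\ge2\delta\Delta$.
\begin{itemize}
\item Suppose $\tilde{\mathbf R}$ is on the steep edge. Then so is $\bar{\mathbf R}$, which lies to its right. From $2\bar g_1+\bar g_2=2\tilde g_1+\tilde g_2$ and \eqref{eq:aobg} we get $\tilde g_2=2\bar g_1$. Thus both offers have $g_2\ge2\delta g_1$, and \eqref{eq:loss} applies.
\item Otherwise $\mathbf R=\bar{\mathbf R}$, and $\tilde{\mathbf R}$ lies to the left of the edge. Then $\tilde g_2\ge\bar g_2+2\Delta$, so $\bar g_2=\delta\tilde g_2\ge2\delta\Delta$.
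\end{itemize}
It follows that $g_1+g_2\ge(1+2\delta)\Delta$, which is the first claim.

By regularity, the steep edge continues down to the line $R_2=R_2^0$. Hence $\phi_1-R_1\ge g_2/2\ge\delta\Delta$, and \eqref{eq:loss} gives $R_2^0\ge(1+\delta)\Delta$. Thus $R_1+R_2\ge(2+3\delta)\Delta$, which is the second claim.
\end{IEEEproof}

These proofs do not use Gaussianity. They apply to the H-K region of any memoryless two-user IC with a fixed input distribution and disagreement rates $I(X_i;Y_i)$, including channels with multiple antennas.

\subsection{Channels That Meet the Bounds}
\begin{proposition}\label{prop:tight}
None of the four constants in Propositions~\ref{prop:nbs} and \ref{prop:aobg} can be increased, even for the standard split. The ratios $3/4$ and $4/5$ are also approached by the NBS over $\mathcal C$, and $\eta_2=3/4$.
\end{proposition}
\begin{IEEEproof}
For $\kappa>1$ consider the mixed interference channel
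\begin{equation}\label{eq:two}
P_1=P,\quad P_2=P^{\kappa+1},\quad a=P^{-\kappa},\quad b=P^{\kappa-1},
\end{equation}
whose standard split is $\alpha=0$, $\beta=1/P$. Divide all rates by $L=\frac12\log P$ and let $P\to\infty$. Then
\[
(A_1,B_1,E_1,\phi_1)\to(1,0,1,1),\qquad (A_2,B_2,E_2,\phi_2)\to(\kappa+1,\kappa,\kappa,\kappa+1).
\]
By Theorem~\ref{thm:etw}, both $\mathcal F$ and $\mathcal C$ give the essential limit problem
\begin{equation}
\mathcal D=\{\mathbf d\ge\mathbf 0:\ d_1\le1,\ 2d_1+d_2\le\kappa+1\},\qquad \mathbf d^0=(0,1).
\end{equation}
Its largest sum is $\kappa+1$ and its largest total gain is $\kappa$, both at $(0,\kappa+1)$.

For $\kappa=4$ the NBS is $(1,3)$. Its sum is $4$ out of $5$, and its total gain is $3$ out of $4$. Conversely, Theorem~\ref{thm:etw} and continuity carry Proposition~\ref{prop:nbs} over to every essential two-user g.d.o.f.\ problem. Hence $\eta_2=3/4$.

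For the AOBG take $1<\kappa<2$. For large $P$, no individually rational point has $R_1=\phi_1$, because in the limit such points have $d_1\le\kappa/2<1$. None has $R_2=\phi_2$ either, because before scaling $\phi_3-\phi_2\le A_2-\phi_2\to0$ while $R_1^0\to\frac12$. The problem is therefore regular. Any limit of the scaled offers satisfies \eqref{eq:aobg} and lies on the line $2g_1+g_2=\kappa$. This forces
\[
\bar g_1+\bar g_2=\kappa\,\frac{3-2p}{4-2p}.
\]
So the first bound of Proposition~\ref{prop:aobg} is met in the limit, and the second is approached as $\kappa\uparrow2$.
\end{IEEEproof}

As $p\to0$, the sum-rate constant of the AOBG tends to $5/6$ rather than $4/5$. The difference arises because the example with $\kappa=4$ is not regular.

\section{Bargaining among Four or More Users}
The two-user bounds hold because one bit never trades for more than two along the Pareto frontier of $\mathcal F$. We now build channels on which one bit trades for $m$.

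\subsection{The Channel and Its Rate Bounds}
Fix integers $K\ge4$ and $m\ge2$. All powers equal one, $Q\ge2$ is real, and
\begin{equation}\label{eq:channel}
\begin{aligned}
Y_1&=Q^{2m+2}X_1+Q^{m+1}(X_2+X_3)+Q\textstyle\sum_{j\ge5}X_j+Z_1,\\
Y_2&=Q^{2m+1}X_2+Q^{m+1}(X_1+X_3)+Z_2,\\
Y_3&=Q^{2m}X_3+Q^mX_1+Q^{m-1}X_2+Z_3,\\
Y_4&=Q^mX_4+Q^mX_1+Z_4.
\end{aligned}
\end{equation}
Each receiver $j\ge5$, if there is one, has the same gains as receiver 1. Write $\mathcal C_Q$ for the capacity region and take $L=\log Q$. As $Q\to\infty$,
\begin{equation}
\mathbf R^0/L\to\mathbf d^0=(m+1,\,m,\,m,\,0,\dots,0).
\end{equation}

The idea is as follows. Users 1, 2 and 3 can together gain one signal level over disagreement, but only by aligning their interference at all three receivers. Going once around these receivers shifts the alignment by one level, so the gain requires user 1 to fill each of its top $m$ levels. These are exactly the levels that block user 4. The next two propositions make this trade precise.

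\begin{proposition}\label{prop:outer}
Every $\mathbf R\in\mathcal C_Q$ satisfies
\begin{equation}\label{eq:outer}
m\sum_{i\ne4}R_i+R_4\le m(3m+2)\log Q+\frac{mK}{2}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix A.
\end{IEEEproof}

\begin{proposition}\label{prop:inner}
Let $\mathbf v_3=\mathbf e_3-\mathbf e_1+m\mathbf e_4$, $\mathbf v_4=m\mathbf e_4$, and $\mathbf v_j=\mathbf e_j$ for $j\notin\{3,4\}$. For each $j\in[1:K]$, the region $\mathcal C_Q$ contains a point $(\mathbf d^0+\mathbf v_j)\log Q+O(1)$, where the error is bounded uniformly in $Q$.
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix B.
\end{IEEEproof}

\subsection{Efficiency of the NBS}
\begin{proposition}\label{prop:main}
For $K\ge4$ and $m\ge2$, the problem $(\mathcal C_Q,\mathbf R^0)$ is essential for large $Q$. As $Q\to\infty$, its NBS satisfies
\begin{equation}\label{eq:main}
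\frac{\mathbf R^*-\mathbf R^0}{\log Q}\to\frac1K(1,1,1,m,1,\dots,1),\qquad
\eta(\mathcal C_Q,\mathbf R^0)\to\frac1K+\frac{K-1}{Km}.
\end{equation}
Consequently $\eta_K=1/K$ for every $K\ge4$.
\end{proposition}
\begin{IEEEproof}
The sets $\mathcal C_Q/L$ are uniformly bounded, so every sequence $Q\to\infty$ has a subsequence along which they converge. Let $\mathcal D$ be any such limit. By Proposition~\ref{prop:outer}, the gains in $(\mathcal D,\mathbf d^0)$ satisfy
\begin{equation}\label{eq:simplex}
\sum_{i\ne4}g_i+\frac{g_4}{m}\le1.
\end{equation}
By Proposition~\ref{prop:inner} and convexity, the gain
\[
\frac1K\Big(2\mathbf v_1+\mathbf v_2+\mathbf v_3+\sum_{j\ge5}\mathbf v_j\Big)=\frac1K(1,1,1,m,1,\dots,1)
\]
is feasible. It is positive, so the problem is essential. By the arithmetic-geometric mean inequality it maximizes $\prod_ig_i$ over all $\mathbf g\ge\mathbf 0$ obeying \eqref{eq:simplex}. It is therefore the gain of the NBS.

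By \eqref{eq:simplex}, no individually rational point has total gain above $m$, and $\mathbf v_4$ attains $m$. Thus $\eta(\mathcal D,\mathbf d^0)=(m+K-1)/(Km)$. These values do not depend on the subsequence, so continuity gives \eqref{eq:main}. Letting $m\to\infty$ and using \eqref{eq:trivial} gives $\eta_K=1/K$.
\end{IEEEproof}

The loss is not forced by the requirement that everyone benefit. Mixing $\mathbf v_4$ with a small share of the NBS gives every user a strict gain and a total gain close to $m$.

With three or more users, degrees of freedom can depend on the arithmetic of the gains \cite{EO}. Our four-user example does not. The appendices show that for $K=4$ both rate bounds hold, up to $O(1)$ terms, when each gain in \eqref{eq:channel} is multiplied by an arbitrary fixed nonzero constant. Hence \eqref{eq:main} holds as well. For $K\ge5$ our proof does use the fact that several receivers have equal gains.

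For three users we can show only that
\begin{equation}
1/3\le\eta_3\le2/3.
\end{equation}
The lower bound is \eqref{eq:trivial}. For the upper bound, take \eqref{eq:two} with $\kappa=2$ and add a user 3 whose transmitter and receiver have the same gains as those of user 1. Any code then gives a two-user code with rates $(R_1+R_3,R_2)$ and first power at most $4P_1$, a change that does not affect the g.d.o.f.\ region. Conversely, users 1 and 3 can share the role of user 1 in time. In the limit, the nonnegative gains are therefore described by $g_1+g_3\le1$ and $2(g_1+g_3)+g_2\le2$. The NBS has gain $(\frac13,\frac23,\frac13)$, while the largest total gain is $2$.

\subsection{Rate Regions with a Fixed Coefficient Matrix}
In \cite{LE} the NBS is computed over a polytope whose coefficient matrix is the same for all channels, with only the right-hand side varying. No such description exists for four or more users.

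\begin{proposition}
Let $K\ge4$ and $m\ge2$. Every limit point $\mathcal D$ of $\mathcal C_Q/\log Q$ has a facet with normal $(m,m,m,1,m,\dots,m)$. Hence there is no finite matrix $\mathbf A$ such that, for every $m$, the region $\mathcal C_Q$ is within Hausdorff distance $o(\log Q)$ of a polytope $\{\mathbf R\ge\mathbf 0:\mathbf A\mathbf R\le\mathbf b_{m,Q}\}$.
\end{proposition}
\begin{IEEEproof}
The $K$ points $\mathbf d^0+\mathbf v_j$ belong to $\mathcal D$, are affinely independent, and meet \eqref{eq:simplex} with equality. This gives the facet.

Suppose that $\mathbf A$ exists, and delete any zero rows. Lower each entry of $\mathbf b_{m,Q}$ until its constraint is tight somewhere on the polytope. Along the subsequence defining $\mathcal D$, the vector $\mathbf b_{m,Q}/\log Q$ then converges to some $\mathbf b$, and $\mathcal D\subseteq\{\mathbf d\ge\mathbf 0:\mathbf A\mathbf d\le\mathbf b\}$. The latter set has nonempty interior, because $\mathcal D$ does. Each interior point eventually lies in the scaled polytopes and so belongs to $\mathcal D$. The two sets are thus equal, and some row of $\mathbf A$ is proportional to the facet normal. A finite matrix cannot have such a row for every $m$.
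\end{IEEEproof}

This does not exclude descriptions by unions of polytopes over many choices of power splits.

\section{Conclusions}
Two users who bargain over the H-K region are protected by its shape: whenever both can gain, the NBS keeps $3/4$ of the total gain and $4/5$ of the sum rate, and better codes cannot raise these constants. With four or more users, the shape of the capacity region gives no worst-case protection of the total gain beyond what convexity provides.

We have not determined $\eta_3$, nor whether it exceeds $1/3$. Also, our examples for $K\ge4$ concern the gain over disagreement. The worst ratio between the sum rate of the NBS and the best individually rational sum rate is a different quantity, which we leave open for $K\ge3$.

\appendices
\section{Proof of Proposition~\ref{prop:outer}}
Let $S$ be a random vector in $\mathbb R^n$ with finite second moment, and let $Z$ be an independent standard Gaussian vector. For real $k$ define
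\[
F_S(k)=\frac{I(S;Q^kS+Z)}{n\log Q}.
\]
We use three standard facts. For independent $S,T$ and $k\le k'$,
\begin{align}
0\le F_S(k')-F_S(k)&\le k'-k,\label{eq:fa}\\
F_{S+T}(k)&\le F_S(k)+F_T(k),\label{eq:fb}\\
F_{S+T}(k')-F_{S+T}(k)&\ge F_S(k')-F_S(k).\label{eq:fc}
\end{align}
To verify them, let $N'=Q^{-k'}Z$, and obtain $N$ by adding independent Gaussian noise to $N'$ so that its variance per coordinate is $Q^{-2k}$. Then
\begin{align*}
n\log Q\,[F_S(k')-F_S(k)]&=I(S;S+N'\,|\,S+N)\\
&=h(S+N')-h(S+N)+n(k'-k)\log Q.
\end{align*}
Since $h(S+N')\le h(S+N)$, this gives \eqref{eq:fa}. Put $V=S+T+N$ and $V'=S+T+N'$. Independence gives $I(S,T;V)\le I(S;V|T)+I(T;V|S)$, which is \eqref{eq:fb}. Finally,
\[
I(S,T;V'|V)\ge I(S;V'|V,T)=I(S;S+N'\,|\,S+N),
\]
which is \eqref{eq:fc}.

Suppose a receiver sees $Y=S+T+Z$, where $S$ is desired and $T$ is interference. For every $c\ge0$, \eqref{eq:fa} and \eqref{eq:fb} give
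\begin{equation}\label{eq:cut}
\frac{I(S;Y)}{n\log Q}=F_{S+T}(0)-F_T(0)\le c+F_S(-c)-[F_T(0)-F_T(-c)].
\end{equation}

Now take a sequence of codes of length $n$ with vanishing error probability, and let $X_j$ denote the random codeword of user $j$. Put
\[
r_j=\frac{R_j}{\log Q},\qquad \epsilon=\frac1{2\log Q},\qquad \lambda_j(\ell)=F_{X_j}(\ell)-F_{X_j}(\ell-1).
\]
The power constraint gives $F_{X_j}(k)\le\epsilon$ for $k\le0$. Receiver 1 can also decode the messages of all users $j\ge5$, because their receivers are statistically equivalent to it. We therefore count their signals as desired at receiver 1, and split its term $F_S(-c)$ by \eqref{eq:fb}.

Apply Fano's inequality and \eqref{eq:cut} at receivers $1,2,3,4$ with $c=m+1$, $m+1$, $m-1$ and $m$, respectively. Split each bracket in \eqref{eq:cut} into unit increments. By \eqref{eq:fc}, each increment is at least that of either interferer alone. Up to terms that vanish as $n\to\infty$, we obtain
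\begin{align}
r_1+\sum_{j\ge5}r_j&\le m+1+(K-3)\epsilon+\sum_{\ell=1}^{m+1}\lambda_1(\ell)-\sum_{\ell=1}^{m+1}\max\{\lambda_2(\ell),\lambda_3(\ell)\},\label{eq:r1}\\
r_2&\le m+1+\epsilon+\sum_{\ell=1}^{m}\lambda_2(\ell)-\sum_{\ell=1}^{m+1}\max\{\lambda_1(\ell),\lambda_3(\ell)\},\label{eq:r2}\\
r_3&\le m-1+\epsilon+\sum_{\ell=1}^{m+1}\lambda_3(\ell)-\sum_{\ell=2}^{m}\max\{\lambda_1(\ell),\lambda_2(\ell-1)\},\label{eq:r3}\\
r_4&\le m+\epsilon-\sum_{\ell=1}^m\lambda_1(\ell).\label{eq:r4}
\end{align}
Fix $k\in[1:m]$ and bound each maximum from below by one of its arguments.
\begin{itemize}
\item In \eqref{eq:r1}, choose $\lambda_2(\ell)$ for $\ell\in[k:m]$, and $\lambda_3(\ell)$ otherwise.
\item In \eqref{eq:r2}, choose $\lambda_3(\ell)$ for $\ell\in[k:m]$, and $\lambda_1(\ell)$ otherwise.
\item In \eqref{eq:r3}, choose $\lambda_1(\ell)$ for $\ell\in[k+1:m]$, and $\lambda_2(\ell-1)$ otherwise.
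\end{itemize}
The chosen terms are $\lambda_2(1),\dots,\lambda_2(m)$, then $\lambda_3(1),\dots,\lambda_3(m+1)$, and all of $\lambda_1(1),\dots,\lambda_1(m+1)$ except $\lambda_1(k)$. Each occurs exactly once. Adding the three inequalities therefore leaves
\begin{equation}
\sum_{i\ne4}r_i\le3m+1+(K-1)\epsilon+\lambda_1(k).
\end{equation}
Sum this over $k\in[1:m]$ and add \eqref{eq:r4}. All the $\lambda$ terms cancel, and letting $n\to\infty$ gives
\[
m\sum_{i\ne4}r_i+r_4\le m(3m+2)+\big(m(K-1)+1\big)\epsilon.
\]
This implies \eqref{eq:outer}.

Suppose now that $K=4$ and each gain $h_{ij}$ is multiplied by a fixed $c_{ij}\ne0$. We have $F_{c_{ij}X_j}(k)=F_{X_j}(k+\log_Q|c_{ij}|)$. By \eqref{eq:fa}, each term in \eqref{eq:r1}--\eqref{eq:r4} changes by $O(1/\log Q)$, uniformly in the code. So only the additive constant in \eqref{eq:outer} changes.

\section{Proof of Proposition~\ref{prop:inner}}
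We use layered inputs as in \cite{BPT,CJS}. Write the nonzero gains as $h_{ij}=Q^{n_{ij}}$. Given sets $D_j\subseteq[1:n_{jj}]$, let
\[
X_j=\sum_{\ell\in D_j}u_{j\ell}Q^{-\ell},
\]
where the digits $u_{j\ell}$ are independent and uniform on $[0:\lfloor\gamma Q\rfloor]$, and $\gamma=1/(8K)$. Then $|X_j|\le1$. If $h_{ij}\ne0$, we say that the digit $u_{j\ell}$ occupies \emph{position} $n_{ij}-\ell$ at receiver $i$. A user's positions at its own receiver are nonnegative.

Suppose that, at every receiver, no position of the desired user is occupied by another user. We claim that the rates $|D_i|\log Q-O(1)$ are then achievable.

The noiseless output at receiver $i$ is $S_i=\sum_sw_sQ^s$, with integers $0\le w_s\le Q/8$. The positions below $s$ contribute at most $Q^s/4$. Hence any number at distance less than $1/4$ from $S_i$ determines all $w_s$ with $s\ge0$, by rounding and subtracting from the top position downward. In particular, $X_i$ is a function of $\lfloor4S_i\rfloor$. Thus
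\[
H(X_i|Y_i)\le H\big(\lfloor4S_i\rfloor-\lfloor4Y_i\rfloor\big)=O(1),
\]
because this integer has magnitude at most $4|Z_i|+1$. It follows that $I(X_i;Y_i)=|D_i|\log Q+O(1)$. These rates are simultaneously achievable with independent i.i.d.\ codebooks, which proves the claim.

We choose the sets as follows. Sets that are not listed are empty.
\begin{center}\small
\begin{tabular}{c|c|c|c|c}
Gain&$D_1$&$D_2$&$D_3$&Other\\\hline
$\mathbf v_1$&$[1:m+1]\cup\{2m+2\}$&$[1:m]$&$[1:m]$&\\
$\mathbf v_2$&$[1:m]\cup\{2m+2\}$&$[1:m]\cup\{2m+1\}$&$[1:m]$&\\
$\mathbf v_3$&$[m+1:2m]$&$[m:2m-1]$&$[m:2m]$&$D_4=[1:m]$\\
$\mathbf v_4$&$[m+1:2m+1]$&$[m+1:2m]$&$[m+1:2m]$&$D_4=[1:m]$\\
$\mathbf v_j$, $j\ge5$&$[1:m+1]$&$[1:m]$&$[1:m]$&$D_j=\{1\}$
\end{tabular}
\end{center}
In each row, the vector of set sizes is $\mathbf d^0$ plus the stated gain. The next table lists the desired positions and, after a semicolon, the nonnegative positions occupied by interference.
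\begin{center}\footnotesize
\begin{tabular}{c|c|c|c}
Gain&Receiver 1&Receiver 2&Receiver 3\\\hline
$\mathbf v_1$&$\{0\}\cup[m+1:2m+1]$; $[1:m]$&$[m+1:2m]$; $[0:m]$&$[m:2m-1]$; $[0:m-1]$\\
$\mathbf v_2$&$\{0\}\cup[m+2:2m+1]$; $[1:m]$&$\{0\}\cup[m+1:2m]$; $[1:m]$&$[m:2m-1]$; $[0:m-1]$\\
$\mathbf v_3$&$[2:m+1]$; $\{0,1\}$&$[2:m+1]$; $\{0,1\}$&$[0:m]$; none\\
$\mathbf v_4$&$[1:m+1]$; $\{0\}$&$[1:m]$; $\{0\}$&$[0:m-1]$; none\\
$\mathbf v_j$&$[m+1:2m+1]$; $[0:m]$&$[m+1:2m]$; $[0:m]$&$[m:2m-1]$; $[0:m-1]$
\end{tabular}
\end{center}
The two sets in each entry are disjoint. For $\mathbf v_3$ and $\mathbf v_4$, all digits of user 1 have negative positions at receiver 4. For $\mathbf v_j$ with $j\ge5$, user $j$ is alone in position $0$ at its receiver. This proves the proposition.

Finally, suppose that $K=4$ and each gain $h_{ij}$ is multiplied by a fixed $c_{ij}\ne0$. Let user $j$ scale its input by a constant $\sigma_j$ with $0<|\sigma_j|\le1$, chosen so that
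\[
c_{12}\sigma_2=c_{13}\sigma_3,\qquad c_{21}\sigma_1=c_{23}\sigma_3.
\]
By the second table, interference lies above a desired position only at receivers 1 and 2, where the two interferers now have equal coefficients. Hence every position at or above the lowest desired one carries an integer multiple of a fixed nonzero constant. With a smaller constant $\gamma$ and a finer fixed quantization of $S_i$, the same rounding recovers these positions, and the same rates are achieved up to $O(1)$.

\end{document}
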